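\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{asu}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{center}
{\LARGE\bf Sharp mixing and density thresholds\\[3pt] for empirical Wiener chaos limits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Chen proved that multiple empirical integrals of a triangular array with independent entries converge to multiple Wiener--It\^o integrals for all square integrable kernels, and they expected this to persist under weak dependence. We determine how far it persists for stationary rows with $\beta$-mixing rate $O(l^{-b})$ whose $r$-dimensional densities, relative to the product of the marginals, are bounded in $L^{p_r}$. With $q_r$ the conjugate exponent, the limit theorem holds up to order $k$ if $q_2<2(b-1)/b$ and
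\[
q_r\le r\min\Big\{\frac{b-1}{b},\frac{b+1}{b+r}\Big\},\qquad 3\le r\le k.
\]
Counterexamples show that each inequality is exactly optimal, given the preceding ones. Second moments can diverge even with bounded densities and any prescribed positive mixing rate.
\end{abstract}

Mathematics Subject Classification (2020) 60F05 (1st); 60H05, 60G10 (2nd)

\section{Introduction}

Let $X_{n,1},\dots,X_{n,n}$ be random elements of a space $E$ with common law $P_n$. Suppose that $a_n\to\infty$, $a_n=o(n)$, and that $(n/a_n)P_n$ increases to an infinite measure $\mu$. The normalized empirical measure and its multiple integrals are
\[
W_n=\frac1{\sqrt{a_n}}\sum_{j=1}^n(\delta_{X_{n,j}}-P_n),\qquad
I_k^{(n)}(f)=\int_{E^k}'f(u_1,\dots,u_k)\,W_n(du_1)\cdots W_n(du_k),
\]
where the prime removes the diagonals. For independent observations, Bai and Chen \cite{BC} showed that $I_k^{(n)}(f)$ converges to the multiple Wiener--It\^o integral $I_k(f)$ for every $f\in L^2(\mu^k)$, in law and together with its second moment. They extended the weak convergence to slowly truncated chaos series. In \cite[Remark 3.3]{BC} they state the expectation that these conclusions hold under weak dependence, up to a constant factor in the limit.

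There are two obstacles. Visits to a set of small probability may cluster, as is familiar from tail empirical processes \cite{DR}. More seriously, $f$ is controlled only under the product measure, so its value at $k$ dependent observations need not even be integrable.

The literature on dependent $U$-statistics usually meets the second obstacle by restricting the kernel. Yoshihara \cite{Yo} and, recently, Giraudo \cite{Gi} impose moment or uniform integrability conditions under the joint laws. Borisov and Volodko \cite{BV} assume absolutely summable Fourier coefficients, Denker and Gordin \cite{DG} work in projective tensor products, and Leucht \cite{Le} assumes smoothness. Borisov and Bystrov \cite{BB} require only integrability of the kernel, but assume $\psi$-mixing, which forces bounded joint densities. The closest negative result we know is \cite[Proposition 4]{BV}. It gives a $1$-dependent sequence with absolutely continuous bivariate laws, and a square integrable kernel of order two, whose $U$-statistics have no weak limit. These works concern a fixed marginal law, and they do not locate the boundary of validity for the full class of square integrable kernels.

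The purpose of this paper is to find that boundary for the arrays of \cite{BC}. We measure dependence by a $\beta$-mixing rate $l^{-b}$ and by an $L^{p_r}$ bound on the $r$-dimensional densities. The critical value of the conjugate exponent $q_r$ turns out to be
\begin{equation}\label{eq:crit}
q_r^*(b)=r\min\Big\{\frac{b-1}{b},\ \frac{b+1}{b+r}\Big\}.
\end{equation}
Theorem \ref{thm:pos} gives the limit theorem up to order $k$, with constant factor one, when $q_2<q_2^*(b)$ and $q_r\le q_r^*(b)$ for $3\le r\le k$. Theorem \ref{thm:neg} shows that if only the last of these conditions is violated, even tightness can fail. In particular, for every $k\ge3$ there is a finitely dependent array for which the limit theorem holds at all orders below $k$ and fails at order $k$. For kernels supported on a set of finite measure, Theorem \ref{thm:loc} gives another sufficient condition, which involves $a_n$. Proposition \ref{prop:mom} shows that no positive mixing rate guarantees convergence of second moments.

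The moment method of \cite{BC} is therefore unavailable. We work in $L^1$ on events of large probability, combining a multiscale decomposition of the index set with Berbee's coupling \cite{Be} and standard randomization and decoupling devices (see \cite{dG}). The examples of order two use long runs in rare sets, in the tradition of \cite{Da,DMR}. Those of higher order use random polynomials over a finite field, a source of limited independence due to Joffe \cite{Jo}. See \cite{BP} for a different use of limited independence in stationary counterexamples.

Section \ref{s2} fixes the setting, Section \ref{s3} states the results, and Section \ref{s4} contains the proofs.

\section{Preliminaries}\label{s2}

\subsection{Notations and basic assumptions}

We write $[n]=\{1,\dots,n\}$, $M_n=n/a_n$, and $\Rightarrow$ for weak convergence. Constants $c,C>0$ may change from line to line and never depend on $n$. The space $E$ is standard Borel. The first assumption is that of \cite{BC}.

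\begin{asu}\label{a1}
The measure $\mu$ is non-atomic, $\sigma$-finite and infinite. Moreover $a_n\to\infty$, $M_n\to\infty$, and $M_nP_n\nearrow\mu$ setwise.
\end{asu}

\begin{exam}\label{ex:half}
In the \emph{half-line model}, $\mu$ is Lebesgue measure on $[0,\infty)$ and $P_n$ is uniform on $[0,M_n]$, where $M_n\nearrow\infty$ and $M_n=o(n)$. A stationary sequence $(U_j)$ with uniform marginals on $[0,1]$ \emph{generates} the array $X_{n,j}=M_nU_j$.
\end{exam}

Each row $(X_{n,j})_{j\in\Z}$ is assumed strictly stationary with marginal $P_n$. Its mixing coefficient $\beta_n(l)$ is the total variation distance between the joint law of $(X_{n,j})_{j\le0}$ and $(X_{n,j})_{j\ge l}$ and the product of their laws. Fix $k\ge2$, $b>0$ and $q_2,\dots,q_k\in[1,\infty)$, and put $p_r=q_r/(q_r-1)\in(1,\infty]$.

\begin{asu}\label{a2}
There is a constant $C_0$ such that, for all $n$:
\begin{enumerate}[(i)]
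\item $\beta_n(l)\le C_0l^{-b}$ for all $l\ge1$;
\item for $2\le r\le k$ and each tuple $\bi=(i_1,\dots,i_r)$ of distinct integers, $(X_{n,i_1},\dots,X_{n,i_r})$ has a density $c_{n,\bi}$ with respect to $P_n^r$, and $\|c_{n,\bi}\|_{L^{p_r}(P_n^r)}\le C_0$.
\end{enumerate}
\end{asu}

Thus $q_r=1$ means bounded densities, and a larger $q_r$ is a weaker requirement. By Jensen's inequality, the $L^{p_r}$ bound also holds for tuples of fewer than $r$ indices. We drop the subscript $n$ when a row is fixed, and write $X_J=(X_j)_{j\in J}$. We use Berbee's lemma \cite{Be} in its usual iterated form.

\begin{lem}\label{lem:berbee}
Let $J_1,\dots,J_s\subset\Z$ be finite sets with $\min J_{u+1}-\max J_u\ge d$. On an extension of the probability space there are independent vectors $X^*_{J_1},\dots,X^*_{J_s}$ such that $X^*_{J_u}$ has the law of $X_{J_u}$ and $\PP(X^*_{J_u}\ne X_{J_u})\le\beta(d)$ for each $u$.
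\end{lem}

A star on a statistic or an event means that it is computed from these copies.

\subsection{Multiple stochastic integrals}

Let $W$ be a Brownian random measure with control measure $\mu$, and let $I_r$ be its multiple integrals. Then $\E I_r(f)^2\le r!\|f\|^2_{L^2(\mu^r)}$. Integrals of order zero are constants. We denote by $H$ the set of sequences $h=(h^{(r)})_{r\ge0}$ with $h^{(r)}\in L^2(\mu^r)$ and $\sum_r\E I_r(h^{(r)})^2<\infty$.

A kernel is \emph{simple} if it is a linear combination of indicators of products of pairwise disjoint sets of finite measure. Simple kernels are dense in $L^2(\mu^r)$. For a simple $f$, the variable $I_r^{(n)}(f)$ is a polynomial in finitely many $W_n(B)$, and $I_r(f)$ is the same polynomial in the $W(B)$.

For $F\in L^2(P^r)$ write $\|F\|$ for its norm. For $A\subset[r]$, let $F_A$ be obtained by integrating the variables outside $A$ against $P$, so that $\|F_A\|\le\|F\|$. For $\bi\in\Z^r$ and $R\subset\Z^r$ put
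\[
\xi_\bi(F)=\sum_A(-1)^{r-|A|}F_A(X_{\bi_A}),\qquad S_R(F)=\sum_{\bi\in R\cap[n]^r}\xi_\bi(F).
\]
The first sum is over those $A$ for which $\bi_A=(i_a)_{a\in A}$ has distinct entries. Under Assumption \ref{a2}, for $r\le k$, these maps are linear and continuous in probability. If $\bi$ and $\bi'$ have no common entry, then
\begin{equation}\label{eq:fact}
\xi_{(\bi,\bi')}(F\otimes F')=\xi_\bi(F)\,\xi_{\bi'}(F').
\end{equation}
The observations are almost surely distinct and $M_nP_n\le\mu$. Hence
\begin{equation}\label{eq:scale}
I_r^{(n)}(f)=n^{-r/2}S_{[n]^r}(M_n^{r/2}f),\qquad \|M_n^{r/2}f\|\le\|f\|_{L^2(\mu^r)}.
\end{equation}

\section{Main results}\label{s3}

We begin with the sufficient condition. Recall $q_r^*(b)$ from \eqref{eq:crit}, and note that $q_2^*(b)=2(b-1)/b$.

\begin{thm}\label{thm:pos}
Suppose Assumptions \ref{a1} and \ref{a2} hold with
\begin{equation}\label{eq:cond}
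q_2<q_2^*(b),\qquad q_r\le q_r^*(b)\quad(3\le r\le k).
\end{equation}
Then for all $h^{(r)}\in L^2(\mu^r)$, $0\le r\le k$,
\begin{equation}\label{eq:lim}
\sum_{r=0}^kI_r^{(n)}(h^{(r)})\Rightarrow\sum_{r=0}^kI_r(h^{(r)}).
\end{equation}
If the hypotheses hold for every $k$, with parameters that may depend on $k$, then for each $h\in H$ there is a sequence $K_n\nearrow\infty$ such that $\sum_{r\le K_n}I_r^{(n)}(h^{(r)})\Rightarrow\sum_{r\ge0}I_r(h^{(r)})$.
\end{thm}

The proof is in Section \ref{s:lim}. Condition \eqref{eq:cond} forces $b>2$. For bounded densities it says exactly that $b>2$, whatever the order. The next theorem shows that it cannot be relaxed.

\begin{thm}\label{thm:neg}
Consider any half-line model. Let $q\in[1,\infty)$ and $p=q/(q-1)$, and suppose that
\begin{enumerate}[(a)]
\item $k=2$, $b>0$ and $q\ge q_2^*(b)$; or
\item $k\ge3$, $b>2$ and $q>q_k^*(b)$.
\end{enumerate}
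Then there are a stationary sequence $(U_j)$ with uniform marginals and a kernel $f\in L^2(\mu^k)$ with the following properties. Any $k-1$ of the $U_j$ are independent, the $k$-dimensional densities are uniformly bounded in $L^p$, and $\beta(l)=O(l^{-b})$. For the array generated by $(U_j)$, the sequence $(I_k^{(n)}(f))_{n\ge1}$ is not tight.

If $q>k$, then in either case $(U_j)$ can be taken $2k$-dependent.
\end{thm}

See Sections \ref{s:two} and \ref{s:high} for the proof. In case (b), Theorem \ref{thm:pos} applies to the same array at all orders below $k$. The element of $H$ whose only nonzero component is $f$ violates the series limit theorem for every $K_n\to\infty$.

\begin{rem}
The two terms in \eqref{eq:crit} correspond to two ways of failing. In the first, a whole window of length about $n^{1/(b+1)}$ is atypical. In the second, a single $r$-tuple at a random place in such a window is atypical. The first term is the smaller one exactly when $b(r-2)<r$. As $b\to\infty$, the critical density exponent $p_r$ tends to $r/(r-1)$.

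Sharpness is meant order by order. We do not determine what could be gained at order $k$ from bounds on densities of dimension greater than $k$.
\end{rem}

The thresholds above do not involve $a_n$. This changes under a support condition like that of \cite[Proposition 3.4]{BC}.

\begin{thm}\label{thm:loc}
Let $b>0$, $1\le q<2$ and $\theta=2/q-1$.
\begin{enumerate}[(i)]
\item Suppose Assumptions \ref{a1} and \ref{a2} hold with $q_2=\dots=q_k=q$, and $n^{1/(b+1)}=o(M_n^\theta)$. If $\mu(B)<\infty$ and each $h^{(r)}\in L^2(\mu^r)$ vanishes outside $B^r$, then \eqref{eq:lim} holds.
\item In the half-line model with $M_n=n^\alpha$, $0<\alpha<1$, suppose $q>q_2^*(b)$ and $(b+1)\alpha\theta<1$. Then there are an array satisfying Assumption \ref{a2} with $k=2$, $q_2=q$, and a step function $f$ supported on $[0,1]$, such that $(I_1^{(n)}(f))_{n\ge1}$ is not tight.
\end{enumerate}
\end{thm}

The two parts are proved in Sections \ref{s:lim} and \ref{s:two}. For example, if $k=2$, the densities are bounded and $M_n=n^\alpha$, the support condition changes the critical mixing exponent from $2$ to $\min\{2,1/\alpha-1\}$.

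The second moment statement \cite[Proposition 3.1]{BC} behaves differently from the weak convergence.

\begin{prop}\label{prop:mom}
Consider any half-line model and any positive sequence $(\varepsilon_l)$. There is a stationary sequence with uniform marginals, with $\beta(l)\le\varepsilon_l$ for all $l$ and all $r$-dimensional densities bounded by $2^r$, such that the generated array satisfies $\sup_n\E I_2^{(n)}(f)^2=\infty$ for some $f\in L^2(\mu^2)$.
\end{prop}

The proof is in Section \ref{s:two}.

\begin{exam}
Let $(Z_j)$ be a standard Gaussian sequence with correlations $\rho^{|l|}$, $|\rho|<1$. In the half-line model take $X_{n,j}=M_n\Phi(Z_j)$, where $\Phi$ is the normal distribution function. The mixing coefficients decay exponentially \cite{Mo}. The correlation matrix of $r$ distinct coordinates has its eigenvalues $\lambda$ between $(1-|\rho|)/(1+|\rho|)$ and $1+(r-1)|\rho|$. If they are all smaller than $q_r$, then
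\[
\|c_\bi\|_{L^{p_r}}^{p_r}=\prod_\lambda\lambda^{-p_r/2}\big(p_r/\lambda-p_r+1\big)^{-1/2}.
\]
So any $q_r$ strictly between $1+(r-1)|\rho|$ and $r$ is admissible. Since $q_r^*(b)\to r$ as $b\to\infty$, Theorem \ref{thm:pos} applies at every order and for every $\rho$. This includes $\rho$ near $1$, where the three-dimensional densities need not be square integrable.
\end{exam}

\section{Proofs}\label{s4}

\subsection{A uniform bound for multiple empirical integrals}

We call the setting of Theorem \ref{thm:pos} \emph{global} and that of Theorem \ref{thm:loc}(i) \emph{local}. In the local setting, all kernels of order $r$ are understood to vanish outside $B^r$.

Fix $Q\ge1$, and let $L$ be the least power of two with $L\ge(Qn)^{1/(b+1)}$. We take $n$ so large that $L\le n$, and in the local setting also $L\le M^\theta$. Constants that depend on $Q$ are written $C_Q$.

For each $r\le k$ with $q_r>2$ put $t_r=(QnL^{r-1})^{1/(p_r-1)}$. For a finite $J\subset\Z$, let $G(J)$ be the event that $c_\bi(X_\bi)\le t_r$ for every such $r$ and every tuple $\bi$ of between $2$ and $r$ distinct elements of $J$. If there is no such $r$, it is the sure event. The event $G(J)$ depends only on $X_J$ and shrinks as $J$ grows. Since $\PP(c_\bi(X_\bi)>t_r)\le Ct_r^{1-p_r}$, we have
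\begin{equation}\label{eq:G}
\PP(G(J)^c)\le \frac{CL}{Qn}\qquad\text{if }|J|\le kL.
\end{equation}

\begin{lem}\label{lem:one}
Let $2\le r\le k$, $q=q_r$, $\bi\in\Z^r$ and $\|F\|\le1$.
\begin{enumerate}[(i)]
\item If $q\le2$, then $\E\,\I_\Omega|\xi_\bi(F)|\le C\,\PP(\Omega)^{1-q/2}$ for every event $\Omega$.
\item If $q>2$ and $\bi\in J^r$, then $\E\,\I_{G(J)}|\xi_\bi(F)|\le C(QnL^{r-1})^{q/2-1}$.
\item In the local setting, $\E|\xi_\bi(F)|\le CM^{-r\theta/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to treat one term $F_A(X_{\bi_A})$. Write $p=p_r$, and let $c$ be the density of $X_{\bi_A}$, which is $1$ if $|A|\le1$.

H\"older's inequality gives $\E|F_A(X_{\bi_A})|^{2/q}\le\|c\|_{L^p}\|F_A\|^{2/q}\le C$. A second application gives (i).

If $q>2$, then $p<2$. The Cauchy--Schwarz inequality bounds $\int|F_A|c\,\I_{\{c\le t_r\}}$ by $(t_r^{2-p}\|c\|_{L^p}^p)^{1/2}$. This gives (ii), because $(1-p/2)/(p-1)=q/2-1$.

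For (iii), use $\E|F_A(X_{\bi_A})|\le C\|F\|_{L^q(P^r)}\le CP(B)^{r(1/q-1/2)}$ and $P(B)\le\mu(B)/M$.
\end{proof}

The next lemma is the classical Gaussian randomization argument of Marcinkiewicz and Zygmund.

\begin{lem}\label{lem:tensor}
Let $\mathcal F_1,\dots,\mathcal F_s$ be independent $\sigma$-fields, and let $T_u:L^2(P^{r_u})\to L^1(\mathcal F_u)$ be linear with norm at most $\tau_u$. Let $T$ be a linear map from $L^2(P^{r_1+\dots+r_s})$ to random variables, continuous in probability, with $T(F_1\otimes\dots\otimes F_s)=\prod_uT_uF_u$. Then
\[
\E|TF|\le(\pi/2)^{(s-1)/2}\,\tau_1\cdots\tau_s\,\|F\|.
\]
\end{lem}

\begin{proof}
By density and Fatou's lemma it suffices to consider finite sums of products, and by induction we may take $s=2$. Write $F=\sum_af_a\otimes e_a$ with $e_a$ orthonormal. Let $Z_a$ be independent standard normal variables, independent of everything else. Conditioning on $\mathcal F_1$ gives
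\[
\E|TF|\le\tau_2\,\E\Big(\sum_a(T_1f_a)^2\Big)^{1/2}
=\sqrt{\pi/2}\,\tau_2\,\E\Big|\sum_aZ_aT_1f_a\Big|.
\]
Conditioning on the $Z_a$ bounds the last expectation by $\tau_1\E\|\sum_aZ_af_a\|\le\tau_1\|F\|$.
\end{proof}

A \emph{dyadic interval} is a set $\{ud+1,\dots,(u+1)d\}$ with $u\in\Z$ and $d$ a power of two.

\begin{lem}\label{lem:block}
In either setting, let $J$ be a union of at most $k$ dyadic intervals of length $L$. Then $\E S_J(g)^2\le CL\|g\|^2$ for kernels $g$ of order one, and
\[
\E\,\I_{G(J)}|S_{J^r}(F)|\le C_Q\,L\,n^{r/2-1}\|F\|,\qquad2\le r\le k.
\]
\end{lem}

\begin{proof}
In the local setting, Lemma \ref{lem:one}(iii) applied to $g\otimes g$ gives $\E S_J(g)^2\le C(L+L^2M^{-\theta})\|g\|^2$. It also gives $\E|S_{J^r}(F)|\le CL^rM^{-r\theta/2}\|F\|$. Both claims follow from $L\le M^\theta$ and $L\le n$. We turn to the global setting.

\medskip\noindent\textbf{Step 1: order one.}
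By \eqref{eq:cond}, $\gamma:=b(1-q_2/2)>1$. Interpolating between $\|c_{(0,l)}-1\|_{L^1}\le2\beta(l)$ and the $L^{p_2}$ bound gives $\|c_{(0,l)}-1\|\le Cl^{-\gamma}$. The covariance of $g(X_0)$ and $g(X_l)$ is therefore at most $Cl^{-\gamma}\|g\|^2$ in absolute value. Hence
\begin{equation}\label{eq:var}
\E S_{J'}(g)^2\le C|J'|\,\|g\|^2\qquad\text{for every finite }J'\subset\Z.
\end{equation}

\noindent\textbf{Step 2: a decomposition.}
A \emph{cube} $R$ of dimension $r$ and side $d$ is a product of $r$ dyadic intervals of length $d$. Their union is denoted $\supp R$. Put
\[
\tau(R)=\sup_{\|F\|\le1}\E\,\I_{G(\supp R)}|S_R(F)|.
\]
We prove by induction on $r\le k$ that every cube of side $d\le L$ satisfies
\begin{equation}\label{eq:claim}
\tau(R)\le C_Q\,n^{r/2}(d/n)^{\min(r,2)/2}.
\end{equation}
This suffices, since $J^r$ is a union of at most $k^r$ cubes of side $L$. The case $r=1$ follows from \eqref{eq:var}.

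Call $R$ \emph{split} if $\supp R$ is not an interval. After a permutation of coordinates, a split cube is a product $R'\times R''$, with $\supp R''$ at distance at least $d$ to the right of $\supp R'$.

Starting from a cube $R$ of side $d$, repeatedly bisect in all coordinates every cube that is not split and has side greater than one. This partitions $R$ into split cubes and cubes of side one. A piece of side $d'<d$ has a parent that is not split, so its support has diameter less than $2rd'$. Consequently there are at most $Cd/d'$ pieces of side $d'$.

\medskip\noindent\textbf{Step 3: order two.}
Let $\|F\|\le1$. By Lemma \ref{lem:one}(i), the pieces of side one contribute at most $Cd$ to $\E|S_R(F)|$.

Divide the pieces of side $d'>1$ into a bounded number of classes, so that all intervals occurring in one class are at mutual distance at least $d'$. Apply Lemma \ref{lem:berbee} to the intervals of one class. The variables $S^*_{R'}(F)$, for $R'$ in the class, are independent and centered. Applying \eqref{eq:var} in each variable gives $\E S^*_{R'}(F)^2\le Cd'^2$. The coupling fails on $\supp R'$ with probability at most $2\beta(d')$. By Lemma \ref{lem:one}(i) and the Cauchy--Schwarz inequality,
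\[
\E|S_{R'}(F)-S^*_{R'}(F)|\le Cd'^2\beta(d')^{1-q_2/2}+Cd'\beta(d')^{1/2}\le Cd'^{\,2-\gamma}.
\]
Summing over classes and over powers of two $d'\le d$, we get
\[
\E|S_R(F)|\le Cd+C\sum_{d'\le d}\big(\sqrt{dd'}+d\,d'^{\,1-\gamma}\big)\le Cd.
\]

\noindent\textbf{Step 4: order $r\ge3$ with $q_r\le2$.}
Let $R=R'\times R''$ be split, and couple the two supports by Lemma \ref{lem:berbee}. For the independent copies use \eqref{eq:fact} and Lemma \ref{lem:tensor}. On the event that the coupling fails use Lemma \ref{lem:one}(i). This gives
\[
\tau(R)\le C\tau(R')\tau(R'')+Cd^{\,r-b(1-q_r/2)}.
\]
One of $R',R''$ has dimension at least two, so by induction the first term is at most $C_Qn^{r/2}(d/n)^{3/2}$. Since $q_r\le r(b-1)/b$, the exponent in the second term is at most $1+\omega$, where $\omega=(b+1)(r/2-1)>0$. Thus
\[
\tau(R)\le C_Q\,d\,v(d),\qquad v(d)=n^{r/2-1}(d/n)^{1/2}+d^\omega.
\]
By Lemma \ref{lem:one}(i), this bound also holds for cubes of side one. For a general cube of side $d\le L$, Step 2 now yields
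\[
\tau(R)\le C_Q\,d\sum_{d'\le d}v(d')\le C_Q\,d\,v(L)\le C_Q\,d\,n^{r/2-1}.
\]

\noindent\textbf{Step 5: order $r\ge3$ with $q_r>2$.}
We have $nL^{r-1}\le C_Qn^{(b+r)/(b+1)}$ and $q_r\le r(b+1)/(b+r)$. Lemma \ref{lem:one}(ii) gives
\[
\tau(R)\le C_Q\,dL^{r-1}(nL^{r-1})^{q_r/2-1}=C_Q\frac dn(nL^{r-1})^{q_r/2}\le C_Q\,d\,n^{r/2-1}.
\]
This completes the proof of \eqref{eq:claim}.
\end{proof}

\begin{prop}\label{prop:unif}
In either setting, for $1\le r\le k$,
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\|f\|_{L^2(\mu^r)}\le1}\PP\big(|I_r^{(n)}(f)|>x\big)=0.
\]
\end{prop}

\begin{proof}
By \eqref{eq:scale}, it suffices to show that for each $Q$, all large $n$ and $\|F\|\le1$,
\begin{equation}\label{eq:goal}
\PP\big(|S_{[n]^r}(F)|>xn^{r/2}\big)\le C/Q+C_Q/x.
\end{equation}
Color the dyadic intervals of length $L$ periodically with $k+1$ colors. For a nonempty set $\Gamma$ of colors, let $\Lambda_\Gamma$ be the union of the intervals whose color is not in $\Gamma$. Every $r$-tuple misses a color, so inclusion--exclusion gives
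\[
S_{[n]^r}(F)=\sum_{\Gamma\ne\emptyset}(-1)^{|\Gamma|+1}S_{\Lambda_\Gamma^r}(F).
\]
It is enough to treat one $\Gamma$. Cut $\Lambda_\Gamma$ at the intervals of one fixed color of $\Gamma$, and let $J_1,\dots,J_N$ be the pieces that meet $[n]$. They are as in Lemma \ref{lem:block}, their mutual distances are at least $L$, and $N\le Cn/L$. Couple them by Lemma \ref{lem:berbee}. By \eqref{eq:G} and $N\beta(L)\le C/Q$, outside an event of probability at most $C/Q$ all couplings succeed and all $G(J_j)$ occur.

Group the $r$-tuples according to which coordinates lie in the same piece. Up to permutations of the variables of $F$, this writes $S_{\Lambda_\Gamma^r}(F)$ as a sum of boundedly many terms. Outside the exceptional event, each term equals an expression
\begin{equation}\label{eq:term}
\sum_{j_1,\dots,j_s\text{ distinct}}\Big(\prod_{u:\,r_u\ge2}\I_{G^*(J_{j_u})}\Big)S^*_{J_{j_1}^{r_1}\times\dots\times J_{j_s}^{r_s}}(F),\qquad r_1+\dots+r_s=r.
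\end{equation}
Let $\chi:[N]\to[s]$ be a uniformly random map. Then \eqref{eq:term} is $s^s$ times the average over $\chi$ of the same sum restricted to $\chi(j_u)=u$ for all $u$. For fixed $\chi$, Lemma \ref{lem:tensor} applies to the restricted sum with
\[
T_u=\sum_{\chi(j)=u}S^*_{J_j}\quad\text{if }r_u=1,\qquad
T_u=\sum_{\chi(j)=u}\I_{G^*(J_j)}S^*_{J_j^{r_u}}\quad\text{if }r_u\ge2.
\]
By Lemma \ref{lem:block}, $T_u$ has norm at most $C_Qn^{r_u/2}$. Here we use independence and centering when $r_u=1$, and the triangle inequality otherwise. So \eqref{eq:term} has $L^1$ norm at most $C_Qn^{r/2}$, and Markov's inequality gives \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of the limit theorems}\label{s:lim}

\begin{lem}\label{lem:clt}
In either setting, $W_n(g)\Rightarrow N(0,\int g^2d\mu)$ for every simple kernel $g$ of order one.
\end{lem}

\begin{proof}
Let $g$ vanish outside $B$, where $\mu(B)<\infty$, and put $\theta=2/q_2-1\in(0,1]$. H\"older's inequality gives $\PP(X_0\in B,X_l\in B)\le CM^{-1-\theta}$. So the covariances at lag $l$ of both $g(X_j)$ and $\I_B(X_j)$ are $O(e_l)$, where $e_l=\min(l^{-b},M^{-1-\theta})$.

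Put $\ell'=\lceil n^{1/(b+1)}\rceil$ and choose integers $\ell$ with $\ell'=o(\ell)$. In the global setting we require $\ell=o(n^{1/3})$, which is possible since $b>2$. In the local setting we require $\ell=o(M^\theta)$. Then $\ell=o(n)$ and
\begin{equation}\label{eq:cov}
M\sum_{l\le\ell}e_l\to0.
\end{equation}
This is immediate in the local setting. In the global setting, $\sum_le_l\le CM^{-(1+\theta)(1-1/b)}$, and $(1+\theta)(1-1/b)>1$ by \eqref{eq:cond}.

Divide $[n]$ into alternating long and short blocks of lengths $\ell$ and $\ell'$. Since $(n/\ell)\beta(\ell')\to0$, Lemma \ref{lem:berbee} lets us treat the long blocks as independent, and likewise the short blocks. By \eqref{eq:cov}, the sum of $g(X_j)$ over $m\le\ell$ consecutive indices has variance $(m/M)(\int g^2d\mu+o(1))$, uniformly in $m$. Hence the short blocks and the final incomplete block are negligible. The variances of the long blocks add up to $a_n(\int g^2d\mu+o(1))$.

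Let $Z$ be the centered sum over one long block. It remains to check Lindeberg's condition
\[
\E Z^2\I_{\{|Z|>\varepsilon\sqrt{a_n}\}}=o(\ell/M).
\]
In the global setting, along those $n$ with $M\le n^{1/3}$, we have $|Z|\le C\ell=o(\sqrt{a_n})$ and the left side is eventually zero. In all remaining cases $\ell=o(M)$. Let $N$ be the number of visits to $B$ in the block. Then $|Z|\le C(N+\ell/M)$, so for large $n$ the event $|Z|>\varepsilon\sqrt{a_n}$ forces $N\ge2$. By \eqref{eq:cov}, the left side is at most
\[
C\,\E N(N-1)\le C\ell^2/M^2+C\ell\sum_{l\le\ell}e_l=o(\ell/M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:pos} and \ref{thm:loc}(i)]
For simple kernels, \eqref{eq:lim} follows from Lemma \ref{lem:clt}, the Cram\'er--Wold device and the continuous mapping theorem. In general choose simple $h_j^{(r)}\to h^{(r)}$ in $L^2(\mu^r)$, vanishing outside $B^r$ in the local setting. Then $I_r(h_j^{(r)})\to I_r(h^{(r)})$ in $L^2$. By Proposition \ref{prop:unif},
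\[
\lim_{j\to\infty}\limsup_{n\to\infty}\PP\big(|I_r^{(n)}(h^{(r)}-h_j^{(r)})|>\varepsilon\big)=0
\]
for every $\varepsilon>0$. Now \cite[Theorem 3.2]{Bi} gives \eqref{eq:lim}.

For the series, choose $n_1<n_2<\cdots$ such that for $n\ge n_K$ the laws of the two sides of \eqref{eq:lim}, with $k=K$, are within Prokhorov distance $1/K$. Put $K_n=K$ for $n_K\le n<n_{K+1}$. The conclusion follows because $\sum_rI_r(h^{(r)})$ converges in $L^2$.
\end{proof}

\subsection{Counterexamples of orders one and two}\label{s:two}

From now on $S_R(F)$ is computed from the sequence $(U_j)$. The following reduction allows the kernel to depend on the sample size.

\begin{lem}\label{lem:BS}
Let $(U_j)$ be stationary, with uniform marginals and absolutely continuous $k$-dimensional laws. Suppose there is $\delta>0$ such that for every $x$ one can find $n$ and $F$ with $\|F\|\le1$ and $\PP(|S_{[n]^k}(F)|>xn^{k/2})\ge\delta$. Then in every half-line model there is $f\in L^2(\mu^k)$ such that $(I_k^{(n)}(f))_{n\ge1}$ is not tight for the generated array.
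\end{lem}

\begin{proof}
The kernel $f=M_n^{-k/2}F(\cdot/M_n)$, extended by zero, has norm $\|F\|$ and satisfies $I_k^{(n)}(f)=n^{-k/2}S_{[n]^k}(F)$. Hence the maps $I_k^{(n)}$ are not uniformly bounded in probability on the unit ball of $L^2(\mu^k)$. They are linear and continuous in probability. By the Banach--Steinhaus theorem for maps into a topological vector space \cite[Theorems 2.4 and 2.6]{Ru}, they are not pointwise bounded in probability.
\end{proof}

We next describe a construction that will be used twice. Its data are integers $d_\nu\ge1$, numbers $\phi_\nu>0$ and $\kappa_\nu\in(0,1]$, and disjoint intervals $B_\nu\subset[0,1]$ of lengths $\lambda_\nu$, subject to
\begin{equation}\label{eq:data}
\sum_\nu\phi_\nu\le\tfrac14,\qquad\phi_\nu\kappa_\nu\le\lambda_\nu.
\end{equation}
Independently at each $j\in\Z$ open at most one window. With probability $\phi_\nu/d_\nu$ it is the window $[j,j+d_\nu)$, of type $\nu$. Give each window an independent fair sign. A site covered by exactly one window, of type $\nu$, is \emph{captured} by it with probability $\kappa_\nu$, independently of everything else. Let $\psi_\nu\le\phi_\nu\kappa_\nu$ be the probability that a given site is captured by a window of type $\nu$.

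Given all this, draw the $U_i$ independently. At a site captured by a window of type $\nu$, let $U_i$ be uniform on the left or right half of $B_\nu$, according to the sign. At the other sites use the density
\[
\frac{1-\sum_\nu\psi_\nu\lambda_\nu^{-1}\I_{B_\nu}}{1-\sum_\nu\psi_\nu},
\]
whose values lie in $[0,4/3]$. Then $(U_i)$ is stationary with uniform marginals.

\begin{lem}\label{lem:win}
This sequence satisfies, for all $l\ge1$,
\[
\beta(l)\le2\sum_{\nu:\,d_\nu>l}\phi_\nu,\qquad
c_{(0,l)}\le6+2\sum_\nu\phi_\nu\kappa_\nu^2\lambda_\nu^{-2}\,\I_{B_\nu\times B_\nu}.
\]
\end{lem}

\begin{proof}
Resample all the randomness attached to sites $j\le0$. This produces a copy of $(U_i)_{i\ge l}$ independent of $(U_i)_{i\le0}$. It differs from the original only if an old or a new window opened at some $j\le0$ covers $l$. This proves the first bound.

Capture of both $0$ and $l$ by one window contributes at most the sum in the second bound. By \eqref{eq:data}, capture by two different windows contributes at most $1$. Capture of exactly one site contributes at most $8/3$, and capture of neither at most $16/9$.
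\end{proof}

Let $g_\nu$ equal $\lambda_\nu^{-1/2}$ on the left half of $B_\nu$, $-\lambda_\nu^{-1/2}$ on the right half, and zero elsewhere. These functions are centered and orthonormal.

\begin{proof}[Proof of Theorem \ref{thm:neg}(a)]
The finitely dependent version is proved in Section \ref{s:high}. An example for $(b,q)$ also serves for smaller $b$ and larger $q$. We may therefore assume $b\ge2$ and $q=2(b-1)/b$, so that $p\in(2,\infty]$. For $\nu\ge1$ take
\[
d_\nu=2^\nu,\qquad\lambda_\nu=\tfrac14\,2^{-(b-1)\nu},\qquad\phi_\nu=\nu^{-1/2}\lambda_\nu/d_\nu,\qquad\kappa_\nu=1.
\]
Then \eqref{eq:data} holds, and Lemma \ref{lem:win} gives $\beta(l)=O(l^{-b})$. The summands in the density bound have disjoint supports and $L^p$ norms $\phi_\nu\lambda_\nu^{-2/q}=C\nu^{-1/2}$. As $p>2$, the densities are uniformly bounded in $L^p$.

Condition on the windows and the captures, but not on the signs. For $l\ge1$, the conditional mean of $g_\nu(U_0)g_{\nu'}(U_l)$ is $1/\lambda_\nu$ if $\nu=\nu'$ and one window of type $\nu$ captures both sites. It is zero otherwise. The probability of this capture lies between one half of $(d_\nu-l)_+\phi_\nu/d_\nu$ and that number itself, since other windows cover $0$ or $l$ with probability at most $1/2$. Hence
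\[
v_\nu:=2\sum_{l\ge1}\E g_\nu(U_0)g_\nu(U_l)\in\big[\tfrac14\nu^{-1/2},\,1\big].
\]
The central limit theorem holds for bounded stationary sequences with summable mixing coefficients \cite{Ib}. So finitely many of the sums $n^{-1/2}\sum_{i\le n}g_\nu(U_i)$ converge jointly to independent variables $Z_\nu\sim N(0,1+v_\nu)$.

Put $V_m=(\sum_{\nu\le m}v_\nu^2)^{1/2}$ and $F=V_m^{-1}\sum_{\nu\le m}v_\nu\,g_\nu\otimes g_\nu$. Then $\|F\|=1$. Using the ergodic theorem for the diagonal terms, we obtain as $n\to\infty$
\[
\frac1nS_{[n]^2}(F)=\frac1n\sum_{i\ne j}F(U_i,U_j)\Rightarrow V_m^{-1}\sum_{\nu\le m}v_\nu(Z_\nu^2-1).
\]
The limit has mean $V_m$ and variance at most $8$. Since $V_m\to\infty$, Lemma \ref{lem:BS} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}(ii)]
For row $n$, use the construction with a single type, and set $X_{n,j}=MU_j$. The data are
\[
B_1=[0,1/M],\quad d=\lceil M^\theta\log n\rceil,\quad\phi=\max\Big\{M^{-1-\theta},\frac{d\log n}{n}\Big\},\quad\kappa=\big(M^{-1-\theta}/\phi\big)^{1/2}.
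\]
The condition $q>q_2^*(b)$ means $b\theta<1+\theta$. Together with $(b+1)\alpha\theta<1$, it gives $\phi d^b\to0$. Also $(\phi\kappa M)^2=\phi M^{1-\theta}\to0$. So \eqref{eq:data} holds for large $n$, and we use independent observations in the finitely many other rows. Since $\phi\kappa^2M^{2/q}=1$, Lemma \ref{lem:win} yields Assumption \ref{a2}.

Let $f=\I_{[0,1/2)}-\I_{[1/2,1]}$, and let $N_w$ be the number of sites of $[n]$ captured by the window $w$. The number of windows contained in $[n]$ is binomial, with mean asymptotic to $n\phi/d\ge\log n$. We have $\phi\to0$ and $(d\kappa)^2\ge\min(d^2,a_n)\to\infty$. So each such window satisfies $N_w\ge d\kappa/2$ with conditional probability $1-o(1)$. With probability tending to one, therefore,
\[
\sum_wN_w^2\ge\frac{n\phi}{2d}\cdot\frac{d^2\kappa^2}{4}\ge\frac{a_n\log n}{8}.
\]
Condition on the windows, the captures and the values at uncaptured sites. Then $\sqrt{a_n}\,I_1^{(n)}(f)$ is a constant plus $\sum_w\pm N_w$, with independent fair signs. By symmetry and the Paley--Zygmund inequality, its absolute value is at least $\frac12(\sum_wN_w^2)^{1/2}$ with probability bounded below. Thus $I_1^{(n)}(f)$ is not tight.
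\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
Choose disjoint intervals $B_\nu\subset[0,1]$, $\nu\ge1$, with lengths $\lambda_\nu>0$ such that $2\sum_{\nu\ge l}\nu\lambda_\nu\le\min(\varepsilon_l,1/2)$ for all $l$. Let $V_j$ be uniform on $[0,1]$ and let $\sigma_j$ be fair signs, all independent. Put $D_j=\nu$ if $V_j\in B_\nu$, and $D_j=0$ if $V_j$ lies in no $B_\nu$. Let $o(i)$ be the least $j\le i$ with $j+D_j\ge i$. It exists by the Borel--Cantelli lemma.

Set $U_i=(V_i,\sigma_{o(i)})$, and identify $[0,1]\times\{\pm1\}$ with $[0,1]$ as a probability space. The marginals are uniform. The $r$-dimensional densities are at most $2^r$, because the $V_j$ are independent. Resampling as in Lemma \ref{lem:win} gives $\beta(l)\le2\sum_{\nu\ge l}\nu\lambda_\nu\le\varepsilon_l$.

Let $F((v,s),(v',s'))=g_n(v)s'$, with $g_n$ defined from $B_n$ as before. Then $\|F\|=1$. For $1\le j\le n/4$, consider the event that $j$ is the only index in $[n]$ with $V_j\in B_n$ and that $o(j)=j$. These events are disjoint, and each has probability at least $\lambda_n(1-n\lambda_n-\sum_\nu\nu\lambda_\nu)\ge\lambda_n/2$. On the $j$th event, $o(i)=j$ for $j\le i\le n$. Hence
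\[
|S_{[n]^2}(F)|=\lambda_n^{-1/2}\Big|\sum_{i\in[n]\setminus\{j\}}\sigma_{o(i)}\Big|\ge\frac n2\lambda_n^{-1/2}.
\]
Thus $\E(n^{-1}S_{[n]^2}(F))^2\ge\lfloor n/4\rfloor/8$. By the rescaling in Lemma \ref{lem:BS}, the bounded operators $I_2^{(n)}:L^2(\mu^2)\to L^2(\PP)$ have unbounded norms. The Banach--Steinhaus theorem provides $f$.
\end{proof}

\subsection{Counterexamples of arbitrary order}\label{s:high}

We first build a sequence that is atypical at one sample size $N$. Let $\mathbb F_T$ be the field with $T$ elements.

\begin{lem}\label{lem:poly}
Let $2\le k\le m\le d$ and $N\ge d^2$ be integers, and let $T\ge m^2$ be prime. There is a stationary sequence $(Y_i)$, uniform on $\mathbb F_T^2$, with the following properties.
\begin{enumerate}[(i)]
\item $\beta(l)\le3d/N$ for $l\ge1$, and $\beta(l)=0$ for $l\ge2d$.
\item Any $k-1$ of the $Y_i$ are independent. For conjugate exponents $p$ and $q$, the $k$-dimensional densities have $L^p$ norm at most $1+2m^kT^{1/q}/(Nd^{k-1})$.
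\item There is a kernel $F$ with $\|F\|\le1$ such that, for the sample $Y_1,\dots,Y_N$,
\[
\PP\big(S_{[N]^k}(F)\ge c\,m^k\sqrt T-CN^{k/2}\big)\ge c,
\]
where $c,C>0$ depend only on $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Independently at each site $j$, make the following independent choices. Draw $x_j$ and $y_j$ uniformly from $\mathbb F_T$. Mark $j$ with probability $1/N$. Let $D_j$ consist of $j$ and a uniformly random $(m-1)$-subset of $\{j-d+1,\dots,j-1\}$.

Call $j$ \emph{active} if it is marked, none of the preceding $d-1$ sites is marked, and the $x_i$, $i\in D_j$, are distinct. The sets $D_j$ of active sites are disjoint. For active $j$, take the polynomial of degree at most $k-2$ through the points $(x_i,y_i)$ at the first $k-1$ sites of $D_j$. For $i\in D_j$, let $y_i'$ be its value at $x_i$. At all other sites put $y_i'=y_i$. Define $Y_i=(x_i,y_i')$.

(i) The variable $Y_i$ depends only on the choices at distance less than $d$ from $i$. This gives the second assertion. Let $Y^-$ be the sequence on $i\le0$ obtained by using only the active sites $j\le0$. Let $Y^+$ be the sequence on $i\ge1$ obtained by using only the active sites $j\ge d$. These two sequences are independent, and they agree with $Y$ unless a site in $[1,d)$ is marked. That event has probability at most $d/N$, so the triangle inequality gives $\beta(1)\le3d/N$.

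(ii) Condition on all the $x_i$, the marks and the sets $D_j$. On each active set, $y'$ consists of the values of a uniformly random polynomial of degree at most $k-2$ at distinct points. These polynomials and the remaining $y_i'$ are independent. Hence any $k-1$ of the $y_i'$ are conditionally independent and uniform, which proves the first assertion.

Let $\Delta$ be the set of $k$-tuples of points of $\mathbb F_T^2$ with distinct first coordinates. Let $\Sigma\subset\Delta$ consist of those lying on the graph of a polynomial of degree at most $k-2$. The uniform measure of $\Sigma$ is at most $1/T$. The conditional density of $k$ of the $y_i'$ is $T\I_\Sigma$ if the sites lie in one active set, and $1$ otherwise.

The former case requires that the $k$ sites lie in $D_j$ for some marked $j$. This event is independent of the $x_i$. Treating separately the case where $j$ is the largest of the $k$ sites, we bound its probability by
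\[
\frac1N\Big(\frac md\Big)^{k-1}+\frac dN\Big(\frac md\Big)^k\le\frac{2m^k}{Nd^{k-1}}=:\eta.
\]
The $k$-dimensional density is thus at most $1+\eta T\I_\Sigma$, whose $L^p$ norm is at most $1+\eta T^{1/q}$.

(iii) Put $F=\sqrt T(\I_\Sigma-T^{-1}\I_\Delta)$. Averaged over any one argument, with the others fixed, $F$ gives zero and $F^2$ gives at most one. In particular $\|F\|\le1$, and $S_{[N]^k}(F)$ is the sum of $F(Y_\bi)$ over tuples of distinct indices.

Consider the event that exactly one site $j$ of $[1,N+d)$ is marked, that $d\le j\le N$, and that the $x_i$, $i\in D_j$, are distinct. Its probability is at least $\frac12(1-d/N)(1-1/N)^{N+d}\ge c$. Work on this event, and condition on the marks, on $D_j$ and on the points at the sites of $D_j$. The other sites of $[N]$, which we call free, carry independent uniform points.

We have $F\ge\sqrt T/2$ on $\Sigma$, so the tuples inside $D_j$ contribute at least $cm^k\sqrt T$. Every other term has conditional second moment at most one. Two such terms are orthogonal unless they involve the same set of free sites. Since $m^2\le N$, their sum has conditional second moment at most
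\[
C\sum_{s=1}^kN^sm^{2(k-s)}\le CN^k.
\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}(b) and of the finitely dependent case]
In case (b), fix $q'$ with $q_k^*(b)<q'<q$. Then $q'>1$. For large $\nu$ put $d=2^\nu$ and $N=\lceil d^{b+1}\rceil$. Take $m=d$ if $q_k^*(b)=k(b-1)/b$, and $m=k$ otherwise. Put $A_\nu=Nd^{k-1}/m^k\ge d^b$. By Bertrand's postulate there is a prime $T$ between $A_\nu^{q'}$ and $4A_\nu^{q'}$. Since $b>2$, the hypotheses of Lemma \ref{lem:poly} hold.

Let $Y^{(\nu)}$ be independent sequences given by that lemma, and put $U_j=(Y_j^{(\nu)})_\nu$. The mixed-radix expansion identifies the state space, with its uniform product measure, with $[0,1]$ up to null sets. Any $k-1$ of the $U_j$ are independent. Total variation distance is subadditive over products, so
\[
\beta(l)\le\sum_{\nu:\,2^{\nu+1}>l}3\cdot2^{-b\nu}\le Cl^{-b}.
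\]
For any $k$ distinct sites, the partial products of the densities of the $Y^{(\nu)}$ form a martingale under the uniform measure. Its $L^p$ norms are at most
\[
\prod_\nu\big(1+CA_\nu^{q'/q-1}\big)<\infty.
\]
Since $p>1$, its limit is the joint density of the corresponding $U_j$, and it obeys the same bound.

Finally,
\[
\frac{m^k\sqrt T}{N^{k/2}}\ge
\begin{cases}
c\,d^{\,(bq'-k(b-1))/2},&m=d,\\[2pt]
c\,d^{\,((b+k)q'-k(b+1))/2},&m=k.
\end{cases}
\]
By the choice of $m$ and $q'$, this tends to infinity with $\nu$. Regard the kernel of Lemma \ref{lem:poly}(iii) as a function of the $\nu$th components. Lemma \ref{lem:BS} then provides $f$.

Now let $k\ge2$ and $q>k$. Use the same construction with $k<q'<q$, $m=d=k$ and $N=2^\nu$, so that $A_\nu=2^\nu/k$. Every component is $2k$-dependent, and hence so is $(U_j)$. The infinite product above still converges, and $m^k\sqrt T/N^{k/2}\ge cN^{(q'-k)/2}\to\infty$. Lemma \ref{lem:BS} applies again.
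\end{proof}

\end{document}
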